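\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Minimax risk for an unbounded drift]{On the Minimax Risk for an Unbounded Drift in Jump Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the drift of an elliptic diffusion with compound Poisson jumps, on the whole space and in the empirical norm, from $N$ independent paths observed continuously on $[0,T]$. The other coefficients are known. Over Lipschitz drifts of linear growth and of any given H\"older smoothness, the minimax risk is finite if and only if the jumps have a moment of order $2/3$. Its exact order is found for every jump distribution in dimension one, and under a non-concentration condition in higher dimension. One estimator attains it for all degrees of smoothness.
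\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Let $Z_t=\sum_{n=1}^{\nu_t}\zeta_n$, $t\in[0,T]$, where $\nu$ is a Poisson process of rate $\lambda>0$ and the $\zeta_n$'s are i.i.d.\ vectors of $\R^d$ with distribution $\pi$, independent of $\nu$. Fix $a\in\R^d$ and put $\mathfrak Z_t:=Z_t-at$. The choice $a=\lambda\E(\zeta_1)$ centers $Z$, but $\zeta_1$ is not required to be integrable. The model is
\begin{equation}\label{sde}
X_t=x_0+\int_0^tb(X_s)ds+\int_0^t\sigma(X_s)dB_s+\int_0^t\gamma(X_{s^-})d\mathfrak Z_s\ ;\ t\in[0,T].
\end{equation}
Here $B$ is a $d$-dimensional Brownian motion independent of $Z$, and $b$ is Lipschitz. Throughout the paper, $\sigma$ and $\gamma$ are bounded Lipschitz maps into the $d\times d$ matrices, with bounded inverses. We observe independent copies $X^1,\dots,X^N$ of $X$, and measure errors with the empirical norm
\[
\|\tau\|_N^2:=\frac1{NT}\sum_{i=1}^N\int_0^T|\tau(X_t^i)|^2dt.
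\]

For $d=1$, Halconruy and Marie (2022) bound this risk for a projection least squares estimator, on an interval which may be $\R$, extending the work of Comte and Genon-Catalot (2020) on continuous diffusions. They allow an unbounded drift provided that $\int b^4d\PP_T<\infty$, where $\PP_T:=T^{-1}\int_0^T\PP_{X_t}dt$. Their proof also uses the fourth moment of the jumps, their adaptive result assumes exponential tails, and they leave lower bounds open. On a compact set, the classical lower bound is known for independent continuous diffusions (Denis et al.\ (2021), Huang (2026)) and for one long path of a mixing jump diffusion (Noguchi and Ogihara (2026)). In regression, Kohler et al.\ (2006, 2009) showed that the classical rate for smoothness $\beta$ survives an unbounded design having a moment of order larger than $2\beta$. None of these results tells how large the jumps may be when an unbounded drift is estimated everywhere.

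We answer this question for the class $\Sigma=\Sigma(\beta,g,L)$ of Lipschitz drifts with smoothness $\beta\ge1$ and growth at most $L(1+|x|)^g$, where $0<g\le1$. Each drift allowed by Halconruy and Marie lies in some $\Sigma(1,1,L)$. Set
\[
\mathcal R_N:=\inf_{\widetilde b}\sup_{b\in\Sigma}\E(\|\widetilde b-b\|_N^2),
\]
where the infimum runs over all estimators, which may use every parameter of (\ref{sde}) except $b$. Our results are the following.
\begin{enumerate}
\item For every $d$ and $\pi$, $\mathcal R_N\to0$ if $\E(|\zeta_1|^{2g/3})<\infty$, and $\mathcal R_N=\infty$ for all $N$ otherwise. This condition is equivalent to $\sup_{b\in\Sigma}\int|b|^{2/3}d\PP_T<\infty$. So, for uniform consistency over $\Sigma$, the exponent $4$ can be lowered to $2/3$ and no further.
\item With $\pi_0:=1$ and $\pi_k:=\PP(2^k\le|\zeta_1|<2^{k+1})$ for $k\ge1$, the risk $\mathcal R_N$ is of order
\begin{equation}\label{rho}
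\rho_N:=\sum_{k:\pi_k>0}\pi_k\min\left\{\left(\frac{2^{kd}}{N\pi_k}\right)^{\frac{2\beta}{2\beta+d}},\left(\frac{2^{kd}}{N\pi_k}\right)^{\frac2{2+d}},2^{2gk/3}\right\}.
\end{equation}
The upper bound holds for every $\pi$, and is reached without knowing $(\beta,g,L)$. The lower bound holds for every $\pi$ if $d=g=1$, and under Assumption \ref{spread} in general.
\end{enumerate}
For instance, with $d=g=1$ and Cauchy jumps, $\mathcal R_N$ is of order $N^{-1/3}$, however large $\beta$ is. An infinite risk has no counterpart in regression, where fitting the data exactly keeps the empirical risk below the noise variance. It occurs here because the drift also moves the design: a large drift sweeps each path through a long stretch of the state space. All our statements concern the empirical norm, and we do not study the loss in $\mathbb L^2(\PP_T)$.

Section \ref{s_est} builds the estimator and Section \ref{s_up} bounds its risk. The lower bound is stated in Section \ref{s_low}, and explicit rates are derived in Section \ref{s_rates}. Appendix \ref{s_proofs} contains all the proofs.

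\medskip\noindent
\textbf{Notations and basic definitions:}
\begin{itemize}
\item $|.|$ is the Euclidean norm, and $\Delta X_s:=X_s-X_{s^-}$.
\item Let $r$ be the largest integer strictly less than $\beta$. For $L>0$, $\Sigma(\beta,g,L)$ consists of the $L$-Lipschitz maps $b\in C^r(\R^d;\R^d)$ such that, for all $x,y$ and $1\le j\le r$,
\[
|b(x)|\le L(1+|x|)^g,\quad|\nabla^jb(x)|\le L,\quad|\nabla^rb(x)-\nabla^rb(y)|\le L|x-y|^{\beta-r}.
\]
\item $\overline X_t:=1+\sup_{s\le t}|X_s|$.
\item $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants which may depend on the model and on $(\beta,g,L)$, but not on $N$, on $b\in\Sigma$ or on the index $k$. Once $k$ is fixed, $R$ stands for $2^k$.
\end{itemize}

\section{A penalized least squares estimator of the drift function}\label{s_est}

\subsection{The objective functions}
As usual in likelihood inference for jump diffusions (see Gloter et al.\ (2018)), we remove the jumps. The process
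\[
Y_t^i:=X_t^i-x_0-\sum_{s\le t}\Delta X_s^i+\int_0^t\gamma(X_s^i)a\,ds=\int_0^tb(X_s^i)ds+\int_0^t\sigma(X_s^i)dB_s^i
\]
is observed. For $k\in\mathbb N$, let
\[
J_k^i:=\{t\in[0,T]:2^k\le\overline X{}_t^i<2^{k+1}\}.
\]
For each $i$, these sets form a partition of $[0,T]$ into intervals. Path $i$ \emph{visits level $k$} if $J_k^i\ne\emptyset$, and its \emph{entrance time} is then $\min J_k^i$. The visitors of a level are ranked by entrance time, ties being broken by the index $i$. Thus the rank of a path is known as soon as it enters. For a family $G=(G^1,\dots,G^N)$ of bounded $\R^d$-valued processes, progressively measurable with respect to the observations, put
\[
\Gamma_k(G):=\sum_{i=1}^N\left(\int_{J_k^i}|G_t^i|^2dt-2\int_{J_k^i}\langle G_t^i,dY_t^i\rangle\right).
\]

\subsection{The estimator and the related candidates}
At level $k$, we use a countable set $\mathcal G_k$ of candidates for $(b(X_t^i))_{i,t}$. They are of two types.
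\begin{itemize}
\item \textbf{Space candidates.} Let $\mathcal Q_j$ be the partition of $[-2R,2R)^d$ into cubes $Q$ of side $s_j:=4R2^{-j}$, with centers $x_Q$. Choose a depth $\ell$, a degree, integers $e_0,\dots,e_\ell$, and polynomials $P_Q$ of at most that degree with coefficients in $\mathbb Z^d$. The candidate is $G_t^i:=\tau(X_t^i)$, where
\[
\tau(x):=\sum_{j=0}^{\ell}R2^{-e_j}\sum_{Q\in\mathcal Q_j}P_Q\left(\frac{x-x_Q}{s_j}\right)\one_Q(x).
\]
\item \textbf{Time candidates.} Choose $m\in\mathbb N^*$ and a finite list of finite sequences in $\mathbb Z^d$. The visitor of rank $p$ receives the $p$-th sequence $(z_1,z_2,\dots)$, missing terms or sequences being read as zeros. Its \emph{knots} are its entrance time, its later jump times and the later multiples of $T/m^2$. If it has $l$ knots in $[0,t]$, then $G_t^i:=m(z_1+\dots+z_l)$. Before entrance, $G_t^i:=0$.
\end{itemize}
Write each candidate as a finite sequence $(u_1,\dots,u_n)$ of integers: its type, then its parameters, each list being preceded by its length. Its weight is $w(G):=\sum_{l=1}^n(2+|u_l|)$. Since $e^{-2}\sum_{u\in\mathbb Z}e^{-|u|}<1/2$,
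\begin{equation}\label{kraft}
\sum_{G\in\mathcal G_k}e^{-w(G)}\le1.
\end{equation}
Given $\mathfrak s\ge\sup_x\|\sigma(x)\|_{\rm op}$, define
\[
\widehat G_k:=\arg\min_{G\in\mathcal G_k}\{\Gamma_k(G)+9\mathfrak s^2w(G)\},
\]
taking the first minimizer in a fixed enumeration. It exists by Lemma \ref{l_oracle}. Let $\widehat G^i$ coincide with $\widehat G_k^i$ on $J_k^i$ for every $k$. It remains to turn $\widehat G$ into a function of the state. Enumerate the polynomial maps $\tau:\R^d\to\R^d$ with rational coefficients, and let $\widehat b$ be the first one for which
\begin{equation}\label{proj}
\sum_{i=1}^N\int_0^T|\tau(X_t^i)-\widehat G_t^i|^2dt
\end{equation}
exceeds its infimum over these maps by less than $1$.

\medskip\noindent
\textbf{Remarks:}
\begin{enumerate}
\item Besides the data, $\widehat b$ uses only $\mathfrak s$ and the function $\gamma(.)a$, which vanishes if $a=0$. It is a theoretical construction, with no claim of computational efficiency.
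\item If $\Sigma$ is known, the polynomials may be replaced by a countable subset of $\Sigma$ which is dense for local uniform convergence. Then $\widehat b\in\Sigma$, and the proof of Theorem \ref{t_up} is unchanged.
\item Penalizing by a code length is the minimum complexity method of Barron and Cover (1991). The space candidates come from the entropy bounds of Kolmogorov and Tikhomirov (1959) and Birman and Solomyak (1967). The levels and the time candidates are specific to our problem. Ranking the visitors avoids coding their indices, which would cost a logarithm.
\end{enumerate}

\section{Risk bound on the penalized least squares estimator}\label{s_up}

No condition on the jump distribution is needed in this section.

\begin{theorem}\label{t_up}
For all $\beta\ge1$, $g\in(0,1]$ and $L>0$, there is a constant $\mathfrak c_{\ref{t_up}}>0$ such that, for every $\pi$ and every $N\in\mathbb N^*$,
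\[
\sup_{b\in\Sigma(\beta,g,L)}\E(\|\widehat b-b\|_N^2)\le\mathfrak c_{\ref{t_up}}\rho_N.
\]
\end{theorem}

\noindent
\textbf{Remarks:}
\begin{itemize}
\item The term $k=0$ of (\ref{rho}) is the classical rate $N^{-2\beta/(2\beta+d)}$.
\item Here is an informal reading of the other terms. About $N\pi_k$ paths are thrown to distance $R$. The first entry of the minimum is the usual error when they are spread over a volume $R^d$. The second takes over when the best bandwidth exceeds $1$, since only the Lipschitz property is useful at such scales. The third is the error for a path processed alone. Its speed is up to $R^g$, so $t\mapsto b(X_t)$ is roughly an $R^g$-Lipschitz signal observed in white noise, for which the squared error is $R^{2g/3}$.
\end{itemize}

\section{Lower bound}\label{s_low}

For $\rho_N$ to be the exact order, the paths at distance $R$ should spread over a volume of order $R^d$. This may be the work of the drift or of the jumps.

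\begin{assumption}\label{spread}
There is a constant $\mathfrak c_\pi>0$ for which one of the following holds.
\begin{enumerate}[(i)]
\item $g=1$ and, for $|\zeta_1|$ large, the conditional distribution of $\zeta_1/|\zeta_1|$ given $|\zeta_1|$ is at most $\mathfrak c_\pi$ times the uniform distribution on the unit sphere.
\item For $k$ large, the restriction of $\pi$ to $\{2^k\le|z|<2^{k+1}\}$ has a density bounded by $\mathfrak c_\pi\pi_k2^{-kd}$.
\end{enumerate}
\end{assumption}

If $d=g=1$, then (i) holds for every $\pi$, with $\mathfrak c_\pi=2$. If $g=1$, it holds in any dimension for every rotation invariant $\pi$. Condition (ii) holds when $\pi$ has a density of order $|z|^{-d-\alpha}$ at infinity.

\begin{theorem}\label{t_low}
Let $\beta\ge1$, $g\in(0,1]$ and $L>0$.
\begin{enumerate}
\item If $\E(|\zeta_1|^{2g/3})=\infty$, then $\mathcal R_N=\infty$ for every $N\in\mathbb N^*$.
\item Under Assumption \ref{spread}, there is a constant $\mathfrak c_{\ref{t_low}}>0$ such that $\mathcal R_N\ge\mathfrak c_{\ref{t_low}}\rho_N$ for every $N\in\mathbb N^*$.
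\end{enumerate}
\end{theorem}

\noindent
\textbf{Remarks:}
\begin{itemize}
\item The proof uses a hypercube of perturbations, as in Assouad (1983). Its center is a drift which pushes the paths outwards at the largest order of speed allowed. When $d=g=1$, the randomness of the jump time then spreads the paths even if $\pi$ is discrete. All the drifts used are $C^\infty$.
\item Step 1 of the proof gives, for every $\pi$, the lower bound $N^{-2\beta/(2\beta+d)}$ for the loss restricted to any fixed cube, using drifts supported inside that cube. Hence the rate obtained by Halconruy and Marie (2022) with the trigonometric basis is optimal, as the results for continuous diffusions suggest.
\end{itemize}

\section{Moment conditions and rates of convergence}\label{s_rates}

\begin{corollary}\label{c_dich}
For every $d$ and $\pi$, the following statements are equivalent:
\begin{enumerate}
\item $\mathcal R_N<\infty$ for some $N$;
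\item $\mathcal R_N\to0$ as $N\to\infty$;
\item $\E(|\zeta_1|^{2g/3})<\infty$;
\item $\sup_{b\in\Sigma}\int|b|^{2/3}d\PP_T<\infty$, where $\PP_T$ is computed under the drift $b$.
\end{enumerate}
\end{corollary}

For jump tails of index $\alpha$, Remark 1 of Halconruy and Marie (2022) restricts the growth exponent of the drift to $g<\alpha/4$. Within the range $0<g\le1$, Corollary \ref{c_dich} shows that uniform consistency is possible exactly for $g<3\alpha/2$.

\begin{corollary}\label{c_class}
Under Assumption \ref{spread}, $\mathcal R_N=O(N^{-2\beta/(2\beta+d)})$ if and only if
\[
\sum_{k=0}^\infty(2^{2\beta k}\pi_k)^{d/(2\beta+d)}<\infty.
\]
\end{corollary}

A moment of order larger than $2\beta$ is therefore enough, as in Kohler et al.\ (2009). A moment of order $2\beta$ is not, as $\pi_k\asymp2^{-2\beta k}k^{-(2\beta+d)/d}$ shows.

\begin{corollary}\label{c_poly}
Under Assumption \ref{spread}, if $\pi_k\asymp2^{-\alpha k}$ for $k$ large, with $\alpha>0$, then for $N\ge2$,
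\[
\mathcal R_N\asymp
\begin{cases}
N^{-2\beta/(2\beta+d)}&\text{if }\alpha>2\beta,\\
N^{-\alpha/(\alpha+d)}&\text{if }2<\alpha<2\beta,\\
N^{-\alpha/(\alpha+d)}\log N&\text{if }\alpha\in\{2,2\beta\},\\
N^{-(3\alpha-2g)/(3\alpha+3d-(d+2)g)}&\text{if }2g/3<\alpha<2,
\end{cases}
\]
and $\mathcal R_N=\infty$ if $\alpha\le2g/3$.
\end{corollary}

The growth of the drift thus affects the rate exactly when $\alpha<2$. For $d=g=1$ and $2/3<\alpha<2$, the rate is $N^{-1+2/(3\alpha)}$.

\appendix
\section{Proofs}\label{s_proofs}

\subsection{Preliminaries}
Let $\mathcal F_t$ be generated by the whole paths of the compound Poisson processes, with their counting processes, and by the Brownian motions up to time $t$. By independence, the latter are Brownian motions in this filtration. Put
\[
W:=\sup_{t\le T}\left|\int_0^t\sigma(X_s)dB_s\right|\quad\text{and}\quad K:=(1+\nu_T)(1+W)^2.
\]
The Burkholder--Davis--Gundy inequality and Gronwall's lemma give, for each $p>0$ and uniformly in $b\in\Sigma$,
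\begin{equation}\label{gron}
\E(W^p|\mathcal F_0)\lesssim1\quad\text{and}\quad\overline X_t\lesssim1+W+\sum_{n=1}^{\nu_t}|\zeta_n|.
\end{equation}

Set $\vartheta:=d/(2\beta+d)$ and, for real $n\ge0$,
\[
\Phi_k(n):=\min\{n^\vartheta R^{2\beta\vartheta},\ n^{d/(2+d)}R^{2d/(2+d)},\ nR^{2g/3}\},
\]
so that $N\rho_N=\sum_k\Phi_k(N\pi_k)$. The function $\Phi_k$ is continuous, concave, nondecreasing and null at $0$, hence countably subadditive. Moreover, $\Phi_k(1)\ge1$. The exponents of $n$ lie in $[\vartheta,1]$ and those of $R$ in $[2g/3,d]$. Therefore
\begin{equation}\label{scal}
\Phi_k(tn)\le(t\vee t^\vartheta)\Phi_k(n)\ \ (t\ge0)\quad\text{and}\quad2^{2g/3}\Phi_k\le\Phi_{k+1}\le2^d\Phi_k.
\end{equation}
Let $\eta(h):=h\wedge h^\beta$. For $n>0$, let $h_k(n)$ be the largest $h\le R^{g/3}$ such that
\begin{equation}\label{band}
n\eta(h)^2\le(R/h)^d.
\end{equation}
Equality holds in (\ref{band}) at $h_k(n)$ whenever $h_k(n)<R^{g/3}$. Solving this equality separately for $n\ge R^d$ and for $n<R^d$ gives
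\begin{equation}\label{phih}
\Phi_k(n)=n\eta(h_k(n))^2.
\end{equation}
Both theorems use the following comparison between the tails of $X$ and those of one jump.

\begin{lemma}\label{l_tail}
Let $q_k:=\sup_{b\in\Sigma}\E(K\one_{\overline X_T\ge2^k})$. Then $\sum_k\Phi_k(Nq_k)\lesssim N\rho_N$, with a constant independent of $\pi$.
\end{lemma}

\begin{proof}
Take $p:=(d+1)/\vartheta$ and $\zeta^*:=1\vee\max_{n\le\nu_T}|\zeta_n|$. By (\ref{gron}), $\overline X_T\lesssim K\zeta^*$. Since $K\ge1$, on the event $F_j:=\{2^j\le\zeta^*<2^{j+1}\}$,
\[
\one_{\overline X_T\ge2^k}\lesssim K^p2^{-p(k-j)_+}.
\]
Next, $\E(K^{p+1}\one_{F_j})\lesssim\E((1+\nu_T)^{p+1}\one_{F_j})\lesssim\pi_j$. Indeed, $\pi_0=1$, and $\PP(F_j|\nu_T)\le\nu_T\pi_j$ for $j\ge1$. So $q_k\lesssim\sum_j\pi_j2^{-p(k-j)_+}$. By subadditivity and (\ref{scal}),
\[
\sum_k\Phi_k(Nq_k)\lesssim\sum_j\Phi_j(N\pi_j)\Bigg(\sum_{k\le j}2^{-2g(j-k)/3}+\sum_{k>j}2^{(d-p\vartheta)(k-j)}\Bigg).
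\]
The last factor is bounded because $g>0$ and $d-p\vartheta=-1$.
\end{proof}

\subsection{Proof of Theorem \ref{t_up}}
Fix $b\in\Sigma$. Let $V_k$ be the event that some path visits level $k$, and put
\[
D_k(G):=\sum_{i=1}^N\int_{J_k^i}|G_t^i-b(X_t^i)|^2dt\quad\text{and}\quad n_k:=\sum_{i=1}^NK^i\one_{J_k^i\ne\emptyset}.
\]
Note that $n_k$ is at least the number of visitors. Three lemmas are needed.

\begin{lemma}\label{l_oracle}
Almost surely, $\widehat G_k$ exists and
\[
D_k(\widehat G_k)\le\inf_{G\in\mathcal G_k}\{2D_k(G)+23\mathfrak s^2w(G)\}+23\mathfrak s^2\Xi_k,
\]
where $\Xi_k\ge0$ satisfies $\E(\Xi_k\one_{V_k})\le2\PP(V_k)$.
\end{lemma}

\begin{lemma}\label{l_space}
For every $h\in(0,R]$, some space candidate of level $k$ has weight $\lesssim(R/h)^d$ and satisfies $|\tau-b|\lesssim\eta(h)$ on $[-2R,2R)^d$.
\end{lemma}

\begin{lemma}\label{l_time}
For almost every outcome in $V_k$, some time candidate satisfies $D_k(G)+w(G)\lesssim n_kR^{2g/3}$.
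\end{lemma}

\subsubsection{Steps of the proof}
We first bound the error at each level, then sum over the levels.
\begin{itemize}
\item \textbf{Bound on $\E(D_k(\widehat G_k))$.} Outside $V_k$, $D_k=0$. On $V_k$, let $h:=h_k(n_k)$. If $h<R^{g/3}$, then Lemma \ref{l_space} gives a candidate with
\[
D_k(G)+w(G)\lesssim n_k\eta(h)^2+(R/h)^d=2\Phi_k(n_k).
\]
If $h=R^{g/3}$, then $\Phi_k(n_k)=n_kR^{2g/3}$ and Lemma \ref{l_time} gives the same bound. The inequality of Lemma \ref{l_oracle} is pathwise, so the candidate may depend on the outcome. Since $\one_{V_k}\le\Phi_k(n_k)$ and $\E(n_k)\le Nq_k$, Jensen's inequality yields
\[
\E(D_k(\widehat G_k))\lesssim\E(\Phi_k(n_k))\le\Phi_k(Nq_k).
\]
\item \textbf{Conclusion.} The paths are bounded and $b$ is continuous. By the Weierstrass theorem, the infimum of (\ref{proj}) is at most $D:=\sum_kD_k(\widehat G_k)$. Hence
\[
NT\|\widehat b-b\|_N^2\le2(D+1)+2D.
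\]
Lemma \ref{l_tail} gives $\E(D)\lesssim N\rho_N$, and $N\rho_N\ge\Phi_0(N)\ge1$. None of the constants depends on $\pi$.\hfill$\Box$
\end{itemize}

\subsubsection{Proof of Lemma \ref{l_oracle}}
The variable
\[
M(G):=\sum_{i=1}^N\int_{J_k^i}\langle G_t^i-b(X_t^i),\sigma(X_t^i)dB_t^i\rangle
\]
is the final value of a continuous martingale whose final bracket is at most $\mathfrak s^2D_k(G)$. By the exponential supermartingale inequality,
\[
\mathcal E_\pm(G):=\exp\left(\frac{\pm M(G)-D_k(G)/8}{4\mathfrak s^2}\right)
\]
has expectation at most $1$. It equals $1$ outside $V_k$, so $\E(\mathcal E_\pm(G)\one_{V_k})\le\PP(V_k)$. Define
\[
\Xi_k:=\sum_{G\in\mathcal G_k}e^{-w(G)}(\mathcal E_+(G)+\mathcal E_-(G)).
\]
By (\ref{kraft}), $\Xi_k$ is a.s.\ finite and $\E(\Xi_k\one_{V_k})\le2\PP(V_k)$. Each term is at most $\Xi_k\le e^{\Xi_k}$, so that, for all $G$ simultaneously,
\[
2|M(G)|\le D_k(G)/4+8\mathfrak s^2(w(G)+\Xi_k).
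\]
Up to a term independent of $G$, $\Gamma_k(G)$ equals $D_k(G)-2M(G)$. Up to the same term, the penalized criterion therefore lies between
\[
\tfrac34D_k(G)+\mathfrak s^2w(G)-8\mathfrak s^2\Xi_k\quad\text{and}\quad\tfrac54D_k(G)+17\mathfrak s^2w(G)+8\mathfrak s^2\Xi_k.
\]
Only finitely many candidates have a weight below a given number, so a minimizer exists. Comparing the first expression at $\widehat G_k$ with the second at $G$ ends the proof.\hfill$\Box$

\subsubsection{Proof of Lemma \ref{l_space}}
Let $\ell$ be the first index with $s_\ell\le h$, so that $2^\ell\le8R/h$. For $Q\in\mathcal Q_j$, let $\Pi_Q$ be the Taylor polynomial of $b$ at $x_Q$, of degree $r$ if $s_j\le1$ and of degree $0$ otherwise. Then $|b-\Pi_Q|\lesssim\eta(s_j)$ on $Q$. Take $e_j:=\lfloor\log_2(R/\eta(s_j))\rfloor$. Then $R2^{-e_j}\asymp\eta(s_j)$ and, as $R\ge1$, $-2\le e_j\le\beta j$.

We construct the partial sums $\tau_j$ of $\tau$ so that $|b-\tau_j|\lesssim\eta(s_j)$, starting from $\tau_{-1}:=0$. At step $j$, we have $|b-\tau_{j-1}|\lesssim\eta(s_j)$. For $j=0$ this is the growth condition, and for $j\ge1$ it follows from $\eta(2s)\le2^\beta\eta(s)$. So, on $Q\in\mathcal Q_j$, $\Pi_Q-\tau_{j-1}$ is a polynomial of degree at most $r$ and of size $\lesssim\eta(s_j)$. By equivalence of norms, its coefficients in the variable $(x-x_Q)/s_j$ are $\lesssim\eta(s_j)$. Rounding them to $R2^{-e_j}\mathbb Z^d$ defines $P_Q$, with bounded coefficients, and gives $|\tau_j-\Pi_Q|\lesssim\eta(s_j)$ on $Q$. This last constant comes from the rounding alone, so the constants do not grow with $j$.

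The weight of $\tau=\tau_\ell$ is $\lesssim\sum_{j\le\ell}(2^{jd}+j)\lesssim(R/h)^d$.\hfill$\Box$

\subsubsection{Proof of Lemma \ref{l_time}}
Take $m:=\lceil R^{g/3}\rceil$. Consider one visitor and omit its index. On $J_k$, $|b(X_t)|\lesssim m^3$. If $s\le t$ are in $J_k$, $t-s\le T/m^2$ and $X$ has no jump in $(s,t]$, then (\ref{sde}) gives
\begin{equation}\label{osc}
|b(X_t)-b(X_s)|\le L|X_t-X_s|\lesssim m+W.
\end{equation}
Let $t_1<t_2<\cdots$ be the knots lying in $J_k$. Choose the $z_l$'s so that $m(z_1+\dots+z_l)$ is a point of $m\mathbb Z^d$ nearest to $b(X_{t_l})$. By (\ref{osc}), this path contributes $\lesssim(m+W)^2\le Km^2$ to $D_k(G)$.

At most $1+\nu_T$ knots are the entrance time or a jump time, and $|z_l|\lesssim m^2$ for them. There are at most $m^2$ other knots, and for them (\ref{osc}) gives $|z_l|\lesssim1+W$. So the path contributes $\lesssim Km^2$ to $w(G)$ as well. The type, the integer $m$ and the number of sequences cost $\lesssim m+n_k$. Summing over the visitors gives the result, since $n_k\ge1$.\hfill$\Box$

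\subsection{Proof of Theorem \ref{t_low}}
We use the following case of Menozzi et al.\ (2021), Theorem 1.2(i) and Remark 1.3. If $F:\R^d\to\R^d$ is Lipschitz, with flow $(\theta_t)$, then the diffusion with coefficients $(F,\sigma)$ has a transition density which satisfies, for $0<t\le T$,
\begin{equation}\label{heat}
\mathfrak c^{-1}t^{-d/2}e^{-\mathfrak c|\theta_t(x)-y|^2/t}\le p_t(x,y)\le\mathfrak ct^{-d/2}e^{-|\theta_t(x)-y|^2/(\mathfrak ct)}.
\end{equation}
The constant $\mathfrak c$ depends on $F$ only through bounds on $|F(0)|$ and on its Lipschitz constant. Between two jumps, $X$ is such a diffusion with $F=b-\gamma(.)a$, so $\mathfrak c$ is uniform over $\Sigma$.

Fix a unit vector $\mathbf e$ and a smooth function $\psi:\R^d\to[0,1]$, equal to $1$ on $[-1/2,1/2]^d$ and supported in $[-1,1]^d$. For a half-open cube $Q$ of center $x_Q$ and side $h$, put
\[
\psi_Q(x):=\psi\left(\frac{x-x_Q}h\right),\quad Q^+:=x_Q+[-h,h]^d,\quad\mu(Q):=\int_0^T\one_Q(X_t)dt,
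\]
and define $\mu(Q^+)$ likewise. A \emph{block} $\mathcal B$ is a finite set of cubes of one regular grid, together with an amplitude $\delta>0$. A point belongs to at most $3^d$ of the sets $Q^+$, $Q\in\mathcal B$. Given a drift $b_0$ and finitely many blocks whose cubes are all disjoint, consider
\begin{equation}\label{cube}
b_\omega:=b_0+\sum_{\mathcal B}\sum_{Q\in\mathcal B}\omega_Q\delta_{\mathcal B}\psi_Q\mathbf e\ ;\quad\omega_Q\in\{-1,1\}.
\end{equation}
The next lemma adapts Assouad's argument to a loss which depends on the data.

\begin{lemma}\label{l_assouad}
Let $\mathfrak c_0>0$, and assume that all the $b_\omega$'s belong to $\Sigma$. Suppose that each block $\mathcal B$ comes with numbers $u,v,q$ and with an event $E$ of probability $p$, determined by $\nu$ and the $\zeta_n$'s. Suppose that, under each drift $b_\omega$, there are random variables $0\le\widetilde\mu(Q)\le\mu(Q)\one_E$, $Q\in\mathcal B$, such that
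\begin{enumerate}[(a)]
\item $\sum_{Q\in\mathcal B}\E(\widetilde\mu(Q))\ge\mathfrak c_0p$;
\item $\widetilde\mu(Q)\le u$ for every $Q\in\mathcal B$;
\item $\E(\widetilde\mu(Q))\le pv$ for every $Q\in\mathcal B$;
\item $X$ meets $\bigcup_{Q\in\mathcal B}Q^+$ with probability at most $q$.
\end{enumerate}
There is $\mathfrak c_{\ref{l_assouad}}>0$, depending only on $(\mathfrak c_0,d,T,\sigma)$, such that if $\delta^2(u+Nqv)\le\mathfrak c_{\ref{l_assouad}}$ for every block, then
\[
\mathcal R_N\ge\frac{\mathfrak c_0}{2T}\sum_{\mathcal B}p_{\mathcal B}\delta_{\mathcal B}^2.
\]
This remains true when the loss is restricted to the union of the cubes.
\end{lemma}

\subsubsection{Steps of the proof}
A block of side $h$ will always have amplitude $\delta=\varepsilon\eta(h)$, with $\varepsilon\in(0,1]$. Note that $\eta(h)h^{-j}\le1$ for every real $j\in[1,\beta]$. In our constructions, the supports of different blocks are disjoint. So the Lipschitz constant of $b_\omega-b_0$, its derivatives of orders $1,\dots,r$ and the H\"older constant of its $r$-th derivative are all $\lesssim\varepsilon$.

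\medskip\noindent
\textbf{Step 1 (a bounded region).} Let $I$ be a fixed cube and $I_0$ the concentric cube of half its side. Take $b_0=0$ and one block, made of the cubes of a grid of side $h=\mathfrak c_1N^{-1/(2\beta+d)}$ which meet $I_0$. Here $\mathfrak c_1\le1$ is small enough for the $Q^+$'s to lie inside $I$. Let
\[
E:=\{\nu_T=0\}\quad\text{and}\quad\widetilde\mu(Q):=\one_E\int_{3T/4}^T\one_Q(X_t)dt.
\]
For small $\varepsilon$, $b_\omega\in\Sigma$. The lower bound in (\ref{heat}) gives (a), and the upper bound gives (c) with $v\lesssim h^d$. Take $u=T$ and $q=1$. Then $\delta^2(u+Nqv)\lesssim\varepsilon^2$. For a small fixed $\varepsilon$, Lemma \ref{l_assouad} yields
\begin{equation}\label{base}
\mathcal R_N\gtrsim h^{2\beta}\asymp\Phi_0(N)/N.
\end{equation}

\medskip\noindent
\textbf{Step 2 (the remote blocks).} From now on,
\[
b_0(x):=\kappa x(1+|x|^2)^{(g-1)/2}.
\]
Each derivative of $b_0$ of positive order is bounded, so we may fix $\kappa>0$ such that $b_0\in\Sigma(\beta,g,L/2)$. The flow $(\Theta_s)$ of $b_0$ is radial and $|y|\le|\Theta_s(y)|\le e^{\kappa s}|y|$. Its radial speed at $y$ is at least $\kappa|y|^g/\sqrt2$ when $|y|\ge1$. Since $\gamma$ and $\gamma^{-1}$ are bounded, there is $\mathfrak d=2^{k_1}\ge4$, with $k_1\in\mathbb N$, such that
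\begin{equation}\label{flow}
4R/\mathfrak d\le|\Theta_s(\gamma(x)z)|\le\mathfrak dR/4\quad\text{for all }x\in\R^d,\ s\in[0,T],\ R\le|z|<2R.
\end{equation}
Consider the annuli
\[
A_k:=\{2R/\mathfrak d\le|y|\le\mathfrak dR/2\}\quad\text{and}\quad A_k^+:=\{R/\mathfrak d\le|y|\le\mathfrak dR\}.
\]
Let $k_0\ge k_1$ be a large integer. The conditions imposed on it below depend only on the model and on $\Sigma$.

Let $\mathcal K$ be a finite set of integers $k\ge k_0$ with $\pi_k>0$, all congruent modulo $2k_1+1$. The $A_k^+$, $k\in\mathcal K$, are disjoint. For each $k\in\mathcal K$, choose $h_k\in(0,R^{g/3}]$, and let $\mathcal B_k$ consist of the cubes of a grid of side $h_k$ which meet $A_k$. As $h_k\le R^{1/3}$, the corresponding $Q^+$'s lie in $A_k^+$ for $k_0$ large. For $y\in A_k^+$,
\[
|b_\omega(y)-b_0(y)|\le3^d\varepsilon h_k\lesssim\varepsilon(1+|y|)^g.
\]
Hence $b_\omega\in\Sigma$ as soon as $\varepsilon$ is below a constant independent of $\mathcal K$ and of the $h_k$'s.

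\medskip\noindent
\textbf{Step 3 (the paths with one large jump).} Fix $k\in\mathcal K$, and write $h:=h_k$ and $H:=1\vee h$. Let $T_1$ be the first jump time of $\nu$, and
\[
E_k:=\{\nu_T=1,\ T_1\le T/2,\ R\le|\zeta_1|<2R\},\quad p=\PP(E_k)=\tfrac12\lambda Te^{-\lambda T}\pi_k.
\]
By (\ref{gron}), there is a constant $\mathfrak w$ with $\PP(W\le\mathfrak w|\mathcal F_0)\ge1/2$ for every drift. Put
\[
E_k':=E_k\cap\{W\le\mathfrak w\},\quad\widetilde\mu(Q):=\one_{E_k'}\int_{3T/4}^T\one_Q(X_t)dt,\quad y_t:=\Theta_{t-T_1}(\gamma(X_{T_1^-})\zeta_1).
\]
We claim that, on $E_k'$,
\begin{equation}\label{track}
|X_t-y_t|\lesssim H\quad\text{and}\quad X_t\in A_k\quad\text{for all }t\in[T_1,T].
\end{equation}
Indeed, $|X_{T_1}-y_{T_1}|=|X_{T_1^-}|\lesssim1$ by (\ref{gron}). As long as $X$ stays in $A_k^+$ after $T_1$,
\[
|X_t-y_t|\le|X_{T_1^-}|+2\mathfrak w+T\|\gamma(.)a\|_\infty+3^dTh+L\int_{T_1}^t|X_s-y_s|ds.
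\]
Gronwall's lemma then gives $|X_t-y_t|\lesssim H\le R^{1/3}$. For $k_0$ large, this distance is less than $R/\mathfrak d$, so $X_t\in A_k$ by (\ref{flow}). Since $X$ is continuous on $[T_1,T]$ and $A_k$ lies in the interior of $A_k^+$, $X$ cannot leave $A_k^+$. This proves (\ref{track}).

By (\ref{track}), $\sum_{Q\in\mathcal B_k}\widetilde\mu(Q)=T/4$ on $E_k'$, so (a) holds with $\mathfrak c_0=T/8$. Moreover, for a constant $\mathfrak c_2$, on $E_k'$ and for $t\ge T_1$,
\begin{equation}\label{near}
X_t\in Q\ \Longrightarrow\ |y_t-x_Q|\le\mathfrak c_2H.
\end{equation}
As $|y_t|$ increases at speed $\gtrsim R^g$, (b) holds with $u\asymp HR^{-g}$. In particular,
\begin{equation}\label{own}
\delta^2u\lesssim\varepsilon^2H^3R^{-g}\le\varepsilon^2.
\end{equation}
Condition (c) always holds with $v=u$. Condition (d) holds with $q=1$, and also with $q=q_{k-k_1}$, because a path meeting $A_k^+$ satisfies $\overline X_T\ge2^{k-k_1}$.

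\medskip\noindent
\textbf{Step 4 (infinite risk).} Take $h_k=R^{g/3}$, $v=u$ and $q=1$. By (\ref{own}), $\delta^2(u+Nqv)\lesssim N\varepsilon^2$. So Lemma \ref{l_assouad} applies when $\varepsilon^2$ is a small constant times $1/N$, and
\[
\mathcal R_N\gtrsim\frac1N\sum_{k\in\mathcal K}\pi_k2^{2gk/3},
\]
with a constant independent of $\mathcal K$. If $\E(|\zeta_1|^{2g/3})=\infty$, the series diverges along one of the congruence classes. This proves the first assertion.

\medskip\noindent
\textbf{Step 5 (spreading).} Let us show that, under Assumption \ref{spread} and for $k_0$ large, (c) holds with $v\lesssim(h/R)^d$. On $E_k$, for $t\ge3T/4$, we have $t-T_1\ge T/4$. By the Markov property, (\ref{heat}) and (\ref{near}),
\[
\PP(X_t\in Q,\ W\le\mathfrak w\,|\,\mathcal F_{T_1})\lesssim(1\wedge h)^d\,\one_{|y_t-x_Q|\le\mathfrak c_2H}\quad\text{on }E_k.
\]
Given $E_k$, $\zeta_1$ is independent of $(T_1,X_{T_1^-})$. Its distribution $\pi^{(k)}$ is $\pi$ conditioned on $\{R\le|z|<2R\}$. Therefore
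\[
\E(\widetilde\mu(Q))\lesssim p(1\wedge h)^d\sup_x\int_0^T\pi^{(k)}\{z:|\Theta_s(\gamma(x)z)-x_Q|\le\mathfrak c_2H\}ds.
\]
Since $(1\wedge h)H=h$, it suffices to check that the integral is $\lesssim(H/R)^d$.
\begin{itemize}
\item Under (i), $\Theta_s(y)=e^{\kappa s}y$. So $e^{\kappa s}z$ has to lie in a ball of radius $\lesssim H$ which does not depend on $s$. Condition on $|z|=\varrho\ge R$, and replace the distribution of $\xi=z/|z|$ by the uniform one, at the cost of the factor $\mathfrak c_\pi$. In polar coordinates, the image of $ds\,d\xi$ under $(s,\xi)\mapsto y=e^{\kappa s}\varrho\xi$ has a density $\lesssim|y|^{-d}\one_{|y|\ge R}\le R^{-d}$. The bound follows.
\item Under (ii), the inverse of $z\mapsto\Theta_s(\gamma(x)z)$ is Lipschitz, uniformly in $(s,x)$. So the set of $z$'s has diameter $\lesssim H$, while $\pi^{(k)}$ has a density at most $\mathfrak c_\pi R^{-d}$.
\end{itemize}

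\medskip\noindent
\textbf{Step 6 (conclusion).} Since $\rho_N\le\sum_k\pi_k2^{2gk/3}$, Step 4 allows us to assume $\rho_N<\infty$. Given $\Lambda\ge1$, call $k\ge k_0$ \emph{regular} if $\pi_k>0$ and $q_{k-k_1}\le\Lambda\pi_k$. By (\ref{scal}) and Lemma \ref{l_tail},
\[
\sum_{k\ge k_0\text{ not regular}}\Phi_k(N\pi_k)\le\Lambda^{-\vartheta}2^{dk_1}\sum_j\Phi_j(Nq_j)\lesssim\Lambda^{-\vartheta}N\rho_N.
\]
Fix $\Lambda$, independent of $N$, so that the left-hand side is at most $N\rho_N/2$.

Let $\mathcal K$ contain only regular indices, and take $h_k:=h_k(N\pi_k)$ and $q:=q_{k-k_1}$. By (\ref{own}), Step 5 and (\ref{band}),
\[
\delta^2(u+Nqv)\lesssim\varepsilon^2\left(1+\Lambda N\pi_k\eta(h_k)^2(h_k/R)^d\right)\le\varepsilon^2(1+\Lambda).
\]
So Lemma \ref{l_assouad} applies with a small fixed $\varepsilon$. By (\ref{phih}), it gives $N\mathcal R_N\gtrsim\sum_{k\in\mathcal K}\Phi_k(N\pi_k)$. Taking the supremum over $\mathcal K$ in each of the $2k_1+1$ classes, we get
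\[
\sum_{k\text{ regular}}\Phi_k(N\pi_k)\lesssim N\mathcal R_N.
\]
Finally, $\sum_{k<k_0}\Phi_k(N\pi_k)\lesssim\Phi_0(N)\lesssim N\mathcal R_N$ by (\ref{scal}) and (\ref{base}). These two sums add up to at least $N\rho_N/2$.\hfill$\Box$

\subsubsection{Proof of Lemma \ref{l_assouad}}
Let the $\omega_Q$'s be independent uniform signs, independent of the driving processes. The minimax risk is at least the corresponding Bayes risk.

Fix a block $\mathcal B$ and $Q\in\mathcal B$. Put $f_Q:=\delta\psi_Q\sigma^{-1}\mathbf e$, and let $b^Q$ be $b_\omega$ without the term indexed by $Q$. Since $f_Q$ is bounded, Girsanov's theorem applies to the $B^i$'s, and it leaves the distribution of the $Z^i$'s unchanged. With respect to the distribution of the data under $b^Q$, their distribution under $b_\omega$ has density
\[
\exp\left(\omega_QS_Q-\frac12\sum_{i=1}^NU_Q^i\right),
\]
where
\[
S_Q:=\sum_{i=1}^N\int_0^T\langle f_Q(X_t^i),\sigma(X_t^i)^{-1}(dY_t^i-b^Q(X_t^i)dt)\rangle,\quad U_Q^i:=\int_0^T|f_Q(X_t^i)|^2dt.
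\]
So, given the data and the other signs, $\omega_Q$ has mean $\tanh S_Q$ and variance $1-\tanh^2S_Q\ge(1-|S_Q|)_+$. On $Q$, $b_\omega=b^Q+\omega_Q\delta\mathbf e$. Thus any estimator $\widetilde b$ satisfies
\begin{equation}\label{bayes}
\E(\|(\widetilde b-b_\omega)\one_Q\|_N^2)\ge\frac{\delta^2}{NT}\sum_{i=1}^N\E(\mu^i(Q)(1-|S_Q|)_+)\ge\frac{\delta^2}T\E(\widetilde\mu^1(Q)(1-|S_Q|)),
\end{equation}
where the last step uses the exchangeability of the paths.

We now work conditionally on $\omega$. Under $b_\omega$,
\[
S_Q=\sum_{i=1}^N(M_Q^i+\omega_QU_Q^i)\quad\text{with}\quad M_Q^i:=\int_0^T\langle f_Q(X_t^i),dB_t^i\rangle.
\]
Using $|x|\le1/8+2x^2$ twice,
\[
|S_Q|\le\frac14+\left[2(M_Q^1)^2+U_Q^1\right]+\Bigg[2\Bigg(\sum_{i\ge2}M_Q^i\Bigg)^2+\sum_{i\ge2}U_Q^i\Bigg]=:\frac14+S_Q'+S_Q''.
\]
Moreover, $\sum_{Q\in\mathcal B}U_Q^i\lesssim\delta^2\sum_{Q\in\mathcal B}\mu^i(Q^+)\le3^dT\delta^2$, and this sum vanishes unless $X^i$ meets one of the $Q^+$'s.
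\begin{itemize}
\item \textbf{The first path.} The copy $E^1$ of $E$ belongs to $\mathcal F_0$. By (b) and It\^o's isometry,
\[
\sum_{Q\in\mathcal B}\E(\widetilde\mu^1(Q)S_Q')\le3u\sum_{Q\in\mathcal B}\E(\one_{E^1}U_Q^1)\lesssim p\delta^2u.
\]
\item \textbf{The other paths.} By independence, It\^o's isometry, (c) and (d),
\[
\sum_{Q\in\mathcal B}\E(\widetilde\mu^1(Q)S_Q'')\le3Npv\sum_{Q\in\mathcal B}\E(U_Q^1)\lesssim p\delta^2Nqv.
\]
\end{itemize}
Together with (a), this gives, for a constant $\mathfrak c_3$ depending only on $(d,T,\sigma)$,
\[
\sum_{Q\in\mathcal B}\E(\widetilde\mu^1(Q)(1-|S_Q|))\ge p\left(\tfrac34\mathfrak c_0-\mathfrak c_3\delta^2(u+Nqv)\right).
\]
Take $\mathfrak c_{\ref{l_assouad}}:=\mathfrak c_0/(4\mathfrak c_3)$, average over $\omega$, and sum (\ref{bayes}) over all the cubes, which are disjoint.\hfill$\Box$

\subsection{Proof of Corollary \ref{c_dich}}
Clearly (2) implies (1), and (1) implies (3) by Theorem \ref{t_low}. Each term of (\ref{rho}) tends to $0$ and is at most $\pi_k2^{2gk/3}$. So (3) implies (2), by dominated convergence and Theorem \ref{t_up}. By (\ref{gron}),
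\[
|b(X_t)|^{2/3}\lesssim1+W^{2g/3}+\sum_{n=1}^{\nu_T}|\zeta_n|^{2g/3},
\]
so (3) implies (4). Finally, the proof of (\ref{track}) applies to the unperturbed drift $b_0$, for every $k\ge k_0$. It gives $|b_0(X_t)|\gtrsim2^{gk}$ on $E_k'$ for $t\ge T/2$. The events $E_k'$ are disjoint and $\PP(E_k')\gtrsim\pi_k$. Hence $\int|b_0|^{2/3}d\PP_T\gtrsim\sum_{k\ge k_0}\pi_k2^{2gk/3}$, and (4) implies (3).\hfill$\Box$

\subsection{Proof of Corollary \ref{c_class}}
We have $N^{2\beta/(2\beta+d)}\rho_N=\sum_kN^{-\vartheta}\Phi_k(N\pi_k)$. The $k$-th term is at most $(2^{2\beta k}\pi_k)^\vartheta$, with equality when $\pi_k=0$ or $N\pi_k\ge2^{kd}$. So the sum tends to $\sum_k(2^{2\beta k}\pi_k)^\vartheta$, finite or not. Theorems \ref{t_up} and \ref{t_low} conclude.\hfill$\Box$

\subsection{Proof of Corollary \ref{c_poly}}
The case $\alpha\le2g/3$ follows from Theorem \ref{t_low}. Otherwise, put
\[
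R_1:=N^{1/(\alpha+d)}<R_2:=N^{3/(3\alpha+3d-(d+2)g)}.
\]
Any fixed number of initial terms of (\ref{rho}) add up to the order of the term $k=0$. We may thus assume that $\pi_k\asymp R^{-\alpha}$ for all $k$. The $k$-th term is then of order
\[
\begin{cases}
N^{-2\beta/(2\beta+d)}R^{d(2\beta-\alpha)/(2\beta+d)}&\text{if }R\le R_1,\\
N^{-2/(2+d)}R^{d(2-\alpha)/(2+d)}&\text{if }R_1\le R\le R_2,\\
R^{2g/3-\alpha}&\text{if }R\ge R_2.
\end{cases}
\]
These three geometric progressions match at $R_1$ and $R_2$, and the last one decreases. If $\alpha\notin\{2,2\beta\}$, the sum has the order of its largest term. This term is located at $R=1$ if $\alpha>2\beta$, at $R\asymp R_1$ if $2<\alpha<2\beta$, and at $R\asymp R_2$ if $\alpha<2$. Its order is $N^{-2\beta/(2\beta+d)}$, $R_1^{-\alpha}$ and $R_2^{2g/3-\alpha}$ respectively. If $\alpha\in\{2,2\beta\}$, a number of order $\log N$ of the terms are of order $R_1^{-\alpha}$, and the others decay geometrically away from them. Theorems \ref{t_up} and \ref{t_low} give the stated rates.\hfill$\Box$

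\begin{thebibliography}{99}
\bibitem{A} Assouad, P. (1983). Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I} 296, 1021--1024.
\bibitem{BC} Barron, A.R. and Cover, T.M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.
\bibitem{BS} Birman, M.Sh. and Solomyak, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73, 331--355.
\bibitem{CG} Comte, F. and Genon-Catalot, V. (2020). Nonparametric drift estimation for i.i.d.\ paths of stochastic differential equations. \emph{Ann. Statist.} 48, 3336--3365.
\bibitem{DDM} Denis, C., Dion-Blanc, C. and Martinez, M. (2021). A ridge estimator of the drift from discrete repeated observations of the solution of a stochastic differential equation. \emph{Bernoulli} 27, 2675--2713.
\bibitem{GLM} Gloter, A., Loukianova, D. and Mai, H. (2018). Jump filtering and efficient drift estimation for L\'evy-driven SDEs. \emph{Ann. Statist.} 46, 1445--1480.
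\bibitem{HM} Halconruy, H. and Marie, N. (2022). On a projection least squares estimator for jump diffusion processes. arXiv:2210.13164.
\bibitem{H} Huang, Y. (2026). Nonparametric drift estimation for multidimensional stochastic differential equations under censoring. arXiv:2607.24088.
\bibitem{KKW1} Kohler, M., Krzy\.zak, A. and Walk, H. (2006). Rates of convergence for partitioning and nearest neighbor regression estimates with unbounded data. \emph{J. Multivariate Anal.} 97, 311--323.
\bibitem{KKW2} Kohler, M., Krzy\.zak, A. and Walk, H. (2009). Optimal global rates of convergence for nonparametric regression with unbounded data. \emph{J. Statist. Plann. Inference} 139, 1286--1296.
\bibitem{KT} Kolmogorov, A.N. and Tikhomirov, V.M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14(2), 3--86.
\bibitem{MPZ} Menozzi, S., Pesce, A. and Zhang, X. (2021). Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \emph{J. Differential Equations} 272, 330--369.
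\bibitem{NO} Noguchi, T. and Ogihara, T. (2026). Drift estimation for a multi-dimensional L\'evy-driven stochastic differential equation using deep neural networks. arXiv:2610.09813.
\end{thebibliography}
\end{document}
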